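# Group Learning with Optimal Individual Regret in Any Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M$ users who repeatedly select $K$ of $N$ options with unknown random rewards. The users may value the options differently, and they exchange information over a network. For users who rank the options alike and broadcast their rewards, Liu and Liu stated a per-user weak regret bound of $\sum_j 8\log T/(M\Delta_j)+\text{const}$. The best later diameter-free bound, due to Barnea, Lancewicki and Mansour, covers identical users with $K=1$ on any connected network. Its additive term is of order $N^2+N\sqrt{\log T}$, against a lower bound of order $\sqrt N$.

We close this gap. With full information, every one of $M$ identical users on an unknown connected network can achieve regret
$$O\Big(\sqrt N+\min\Big\{\sqrt{NT/M},\ \sum_j \frac{\log T}{M\Delta_j}\Big\}\Big).$$
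This determines the minimax individual regret with no logarithmic loss. The bound extends to every fixed $K$ and to users who share only a ranking, with an explicit dependence on how much their gaps differ. When users see only their neighbors' decisions, a second algorithm replaces the coefficient $8/\Delta_j$ by the Lai–Robbins coefficient, which is at most $1/(2\Delta_j)$, and keeps the factor $1/M$. Under unrestricted diverse preferences, no asymptotic gain is possible.

## I. Introduction

A group of $M$ users faces $N$ options. At every step each user selects $K$ of them and collects random rewards whose means are unknown and may depend on the user. A user acting alone faces a multi-armed bandit problem and must pay regret of order $\sum_j\log T/\Delta_j$ over $T$ steps, where $\Delta_j$ is the gap of option $j$ [2]–[4]. Liu and Liu [1] asked how much of this cost is saved by observing the others. Their main theorem concerns users with a common ranking who broadcast their rewards, and bounds the regret of user $i$ by
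$$\sum_{j>K}\Big\lceil \frac{8\log T}{M\Delta^i_j}\Big\rceil+\text{const}.\tag{1}$$

We improve both parts of (1). The additive term is the harder one, and in a large group it is the one that matters, since the logarithmic term is divided by $M$. It is also where the network enters, because information from distant users arrives late.

Following [1], we distinguish uniform from diverse preferences, and full from partial information. Our main result, Theorem III.3, concerns uniform preference with full information. It gives an additive term of order $\sqrt N$ on every connected network, together with the optimal gap-free rate. Theorem III.5 concerns partial information and lowers the coefficient of $\log T$ in (1) by a factor of at least 16. The two theorems use different algorithms.

Most work since [1] assumes identical users and $K=1$. Write $\mathcal R=\sum_j\log T/\Delta_j$ and let $D$ be the diameter of the network. Gossip methods achieve average regret $O(\mathcal R/M)$ plus a spectral term [6]. Individual regret $O(\mathcal R/M+ND)$ is obtained in [7], and [8] reduces the communication needed on complete graphs. The closest work is by Barnea, Lancewicki and Mansour [5], who proved the first diameter-free bound. The orders compare as follows.

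| | Gap-dependent | Gap-free |
|---|---|---|
| [5], Sus-Act | $\mathcal R/M+D\log N+N$ | |
| [5], Coop-SE | $\mathcal R/M+N^2+N\sqrt{\log T}$ | $\sqrt{NT\log T/M}+N^2+N\sqrt{\log T}$ |
| [5], lower bound | | $\sqrt{NT/M}+\sqrt N$ |
| Theorem III.3 | $\mathcal R/M+\sqrt N$ | $\sqrt{NT/M}+\sqrt N$ |

The optimal asymptotic constant for the *total* regret is attained in [9], where a leader does the exploration, and in [10], where the options are divided among the users. In [11], a free rider achieves bounded regret by watching the decisions of a user who pays the full cost.

Several ingredients of our algorithm are known. Knockout tournaments of increasing precision appear in [12], [13], and Chen and Hwang [14] showed that stronger players win randomly seeded balanced tournaments more often. Our shrinking thresholds resemble those of MOSS [15], and our screening step is a form of action elimination [16]. We build teams from spanning-forest fragments, as in [17], and let users follow a nearby center, as in [18]. The new point is a tournament whose error and exploration cost, weighted by the time scale, are summable over *all* scales, and which a line of $m$ users can run with only $O(m)$ communication delay.

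Section II sets up the model. Sections III and IV treat uniform and diverse preferences, and Section V concludes. The proofs are in the appendices.

## II. Problem formulation and system model

There are $M\ge2$ users and a set $\Omega=\{1,\dots,N\}$ of options. At step $t$, user $i$ selects a set $a^i(t)$ of $K<N$ options and observes the reward of each. Its reward from option $j$ lies in $[0,1]$ and has a fixed distribution with mean $\mu^i_j$. Rewards are independent across users, options and steps. If $N^i_K$ denotes the user's $K$ best options, its weak regret is
$$R^i(T)=T\sum_{j\in N^i_K}\mu^i_j-\mathbb E\sum_{t=1}^T\sum_{j\in a^i(t)}\mu^i_j .$$

The users are the vertices of a connected undirected graph. They have distinct identifiers and know their neighbors. The broadcast network of [1] is the complete graph. Under *full information*, a user may send any message to its neighbors after each step, as in [5]. Under *partial information*, it sees only the sets its neighbors select.

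In the *uniform preference* scenario there is a labeling of the options, unknown to the users, such that for every user $k$,
$$\mu^k_1\ge\dots\ge\mu^k_K>\mu^k_{K+1}\ge\dots\ge\mu^k_N .$$
Put $\Delta^i_j=\mu^i_K-\mu^i_j$. Let $\kappa_i\ge1$ be the least number such that
$$\mu^i_a-\mu^i_b\le\kappa_i(\mu^k_a-\mu^k_b)\qquad\text{for all users $k$ and all }a<b .$$
It is finite whenever the ranking is strict, as assumed in [1]. It equals 1 if the users are identical or their means differ by additive shifts. In the *diverse preference* scenario the rankings are arbitrary.

## III. Group learning with uniform preference

### A. Uniform preference, full information (U_KNOCK)

Each user holds a *current set* of $K$ options, arranged in $K$ slots and initially arbitrary. It plays this set whenever it is not making a comparison. Comparisons are organized by teams. A *team* of size $m$ is a sequence of $m$ *seats*, each hosted by a user, such that the hosts of consecutive seats are within distance two. The host of the first seat is the *captain*.

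**Comparisons and tests.** A team works on a set $I$ of $K$ options, one slot at a time. To *compare* $a$ with $b$, a seat plays $I$ twice, once with $a$ and once with $b$ in that slot. It replaces each of the two rewards $X$ by a Bernoulli($X$) variable and reports their difference. We allow $a=b$. The *score* $Z_s(a,b)$ is the sum of $s$ fresh comparisons divided by $\sqrt s$.

A *test* of $j$ against $x$ with thresholds $\beta_0,\dots,\beta_R$ computes $Z_{4^r}(x,j)$ for $r=0,\dots,R$. It stops and *rejects* $j$ as soon as the score at stage $r$ exceeds $\beta_r$.

**Tournament.** The input is a pool $P$ of $A\ge2$ options, an incumbent $x\in P$, and a number $s=4^R$. Take a complete binary tree of height $H$, where $8A\le2^H<16A$.

1. Each leaf independently draws a uniform $j\in P$ and tests it against $x$ with $\beta_r=R-r+2$. The leaf is empty if $j$ is rejected, and holds $j$ otherwise.
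2. A node at height $h\ge1$ whose children hold $a$ and $b$ runs a *duel*. It computes $Z_{s_h}(a,b)$, where $s_h=\lceil2^{h/3}s\rceil$. It holds $a$ if the score is positive and $b$ if it is negative, and tosses a fair coin at zero. A node with an empty child copies the other child.
3. If the root holds $W$, a final duel computes $Z_{s_H}(x,W)$. The output is $W$ if this score is at most 2. In all other cases the output is $x$.

**Sweep.** The input is a set $I$, an active set $S\supsetneq I$, and a budget $n\ge N$. Put $A=|S|-K+1$ and let $s$ be the largest power of 4 not exceeding $n/A$. Treat the slots in order. The pool of a slot is $S$ without the occupants of the other slots. Run $K$ successive tournaments on this pool, each time taking the slot's occupant as incumbent and replacing it by the output.

**Screening.** This step may follow a sweep, and uses its output $I$ and its value of $s$. Let $L=5\log T$. If $s<L$, do nothing. Otherwise let $4^{R'}$ be the largest power of 4 not exceeding $s/L$. Test every $j\in S\setminus I$ against every $x\in I$, in the slot of $x$, with $\beta_0=\dots=\beta_{R'}=\sqrt L$. Delete $j$ from $S$ if all $K$ tests reject it.

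**The algorithm.** Epoch $e=1,2,\dots$ lasts $c2^e$ steps, where $c\ge2$ is a sufficiently large constant depending only on $K$. Let $m_e$ be the largest power of 2 not exceeding $\min\{M,2^e\}$, and put $n_e=2^em_e$. The users first forward adjacency lists for $2^e$ steps. Each then knows $m_e$, and knows the whole graph if $2^e>M$.

- If $n_e<N$, nothing else happens.
- If $n_e\ge N$ and $2^e\le M$, the users form teams of size $m_e$ by Lemma III.1. Each team sweeps its captain's current set with $S=\Omega$ and budget $n_e$. Every user that is assigned a team adopts that team's output.
- If $n_e\ge N$ and $2^e>M$, the users form one team of size $m_e$. It sweeps its captain's current set with budget $n_e$ and then screens. Everyone adopts the output. The active set starts as $\Omega$ and is carried over between these epochs. Once $|S|=K$, everyone plays $S$.

The algorithm does not need to know the graph, $M$ or $\kappa_i$. On a broadcast network with a shared random seed, all its messages can be computed from the announced decisions and rewards.

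For the analysis, fix a user $i$ with $\kappa_i<\infty$ and put $\nu_j=\mu^i_j/\kappa_i$. The *loss* of a set $I$ of $K$ options is
$$\rho(I)=\sum_{j\le K}\nu_j-\sum_{j\in I}\nu_j .$$
The letter $C$ denotes constants that depend only on $K$, at most polynomially, and may change from line to line.

**Lemma III.1.** *Let $2\le m\le M$. In $O(m)$ steps, using only the graph and fresh randomness, the users can form teams of size $m$ such that each user hosts at most two seats in total. Each user is, with probability at least $7/8$, assigned a team within distance $O(m)$. If the graph is known to all, the users can instead agree on a single team.*

*Proof.* See Appendix A.

**Lemma III.2.** *For every $S\supsetneq\{1,\dots,K\}$ there is a function $U_S\ge0$, depending only on $S$, $K$ and $\nu$, such that*
$$\sum_{R\ge0}2^RU_S(4^R)\le C\tag{2}$$
*and the following holds. Let $m\le\tau$ be powers of 2 with $m\tau\ge N$. Any team of size $m$ can sweep any $K$-set $I\subset S$ with budget $m\tau$ in $C\tau$ steps. The output $I'$ satisfies*
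$$\mathbb E\rho(I')\le\rho(I)/16+CU_S(s),$$
*and each seat's expected loss during its comparisons is at most $C\tau(\rho(I)+U_S(s))$.*

*Proof.* See Appendix B.

A worst-case analysis of a tournament gives only $U_S(s)\le C/\sqrt s$. That would cost $\sqrt N$ in each of up to $\log_2M$ epochs. Inequality (2) is what removes this logarithm.

**Theorem III.3.** *On every connected network, under U_KNOCK with horizon $T\ge2$, every user $i$ satisfies*
$$R^i(T)\le C\kappa_i\left(\sqrt N+\min\left\{\sqrt{\frac{NT}{M}},\ \kappa_i\sum_{j>K}\frac{\log T}{M\Delta^i_j}\right\}\right).$$
*If screening is omitted, the algorithm does not use $T$, and $R^i(T)\le C\kappa_i(\sqrt N+\sqrt{NT/M})$ for all $T$.*

*Proof.* See Appendix C.

The matching lower bound is due to [5]. We include a short proof for completeness.

**Theorem III.4** ([5]). *Let $K=1$ and let the network be a path. For every algorithm there is an instance with identical users in which some user has regret $\Omega(\min\{T,\sqrt N+\sqrt{NT/M}\})$. There is also such an instance with all gaps equal to 1 in which some user has regret $\Omega(\min\{T,\sqrt N\})$.*

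*Proof.* See Appendix D.

Thus, for identical users and $K=1$, the minimax individual regret over connected networks is
$$\Theta\big(\min\{T,\ \sqrt N+\sqrt{NT/M}\}\big).$$
Taking $T=N$ and $M\ge N^2$ in the second statement shows that the additive $\sqrt N$ in the gap-dependent bound cannot be lowered either.

### B. Uniform preference, partial information (U_POLL)

We now turn to the coefficient of $\log T$. In this subsection $M$ is known, and each user's means are distinct and lie in $(0,1)$. Let $\mathrm{kl}$ be the Bernoulli relative entropy, and put
$$c_i=\sum_{j>K}\frac{\Delta^i_j}{\mathrm{kl}(\mu^i_j,\mu^i_K)} .$$
Let $\pi$ be multiple-play Thompson sampling, applied to rewards rounded to Bernoulli variables. By [4, Theorem 1 and the display following it], a user $i$ who runs $\pi$ alone for $n$ steps has regret at most
$$c_i\log n+O((\log n)^{2/3}).\tag{3}$$

Under U_POLL, each user runs a private copy of $\pi$ for only about $t^{1/M}$ of the first $t$ steps. Its opinion is then wrong with probability about $t^{-1/M}$. The opinions are independent, so a unanimous opinion is far more reliable.

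Epoch $e$ consists of the steps $2^e\le t<2^{e+1}$. Put $b_e=\lceil2^{e/M+\sqrt e}\rceil$. The users play arbitrarily until the epoch from which $b_e+2M\le2^e$ always holds. From then on, each user does the following in each epoch.

1. It resumes its private copy of $\pi$ until that copy has made $b_e$ steps in total. The copy sees only the rewards of its own steps. The user's *opinion* is the set played at a uniformly random one of these $b_e$ steps, a recommendation rule from [19].
2. For $M$ steps it plays the lexicographically least set among its opinion and the sets its neighbors have played so far during these steps. It then does the same for $M$ steps with "greatest" in place of "least". It now knows the least and the greatest opinion in the network.
3. If the two coincide, it plays that set for the rest of the epoch. Otherwise it runs a fresh, separate copy of $\pi$ for the rest of the epoch.

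Call an algorithm *consistent* on a class of instances if $R^i(t)=o(t^\alpha)$ for every instance in the class, every user $i$ and every $\alpha>0$.

**Theorem III.5.** *On every connected network and every fixed instance, under U_POLL each user $i$ satisfies*
$$R^i(t)\le\frac{c_i}{M}\log t+O((\log t)^{2/3}).$$
*Conversely, suppose a full-information algorithm is consistent on the Bernoulli instances with uniform preference. On each such instance with identical users,*
$$\liminf_{t\to\infty}\frac{\max_iR^i(t)}{\log t}\ge \frac{c_1}{M}.$$

*Proof.* See Appendix E.

Pinsker's inequality gives $c_i\le\sum_{j>K}1/(2\Delta^i_j)$. The coefficient is therefore at least 16 times smaller than in (1), although no reward is disclosed. It is at least $12M$ times smaller than the coefficient $\sum_j(6+\epsilon)/\Delta^i_j$ stated in [1] for partial information.

This result is more elementary than Theorem III.3. For identical users with $K=1$ who may send messages, the same expected regret follows from [9] by drawing the leader at random. U_POLL needs no leader and no messages, and allows any $K$ and any $\kappa_i$.

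## IV. Group learning with diverse preferences

If the rankings are unrestricted, the classical change-of-measure argument shows that the factor $1/M$ is lost.

**Theorem IV.1.** *Suppose a full-information algorithm is consistent on all Bernoulli instances in which each user has distinct means in $(0,1)$. Then on every such instance, every user $i$ satisfies $\liminf_{t\to\infty}R^i(t)/\log t\ge c_i$, where $c_i$ is computed from that user's own ranking.*

*Proof.* See Appendix F.

By (3), a user attains this bound by ignoring the others. In particular, the bound (1), which [1] also states for diverse preferences, cannot hold there without a restriction on group membership. To see this, take $N=2$, $K=1$ and a user with means $(3/4,1/4)$. Then $c_i=1/\log3$, whereas the coefficient in (1) is $16/M$, which is smaller for $M\ge18$. None of our proofs relies on results of [1].

## V. Conclusion

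Users who share a ranking can divide the cost of learning on any connected network. For identical users and $K=1$, we determined the minimax individual regret and the best network-independent additive term, up to absolute constants. We also obtained the optimal coefficient of $\log T$ for identical users from decisions alone.

The constant in Theorem III.3 is large, and we do not claim that its dependence on $K$ or $\kappa_i$ is optimal. The remainder in Theorem III.5 depends on the instance and on $M$. Whether the additive term $\sqrt N$ can be achieved with short messages, or with decisions alone, remains open.

## Appendix A. Proof of Lemma III.1

**A forest with large trees.** Order the edges by the identifiers of their endpoints, and imagine inserting them in increasing order. Call a connected component arising in this process *small* if it has fewer than $m$ vertices. The maximal small components partition the users. For such a component $Q$, let $f(Q)$ be the least edge leaving it. Every member of $Q$ can compute $Q$ and $f(Q)$ from its neighborhood of radius $m$.

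If $f(Q)$ leads to the maximal small component $Q'$, then $f(Q')\le f(Q)$. Hence these edges form a forest on the components, and following them always ends at a pair with $f(Q)=f(Q')$. Inserting this common edge creates the component $Q\cup Q'$, which has at least $m$ vertices by maximality.

Add a canonical spanning tree of each $Q$, rooted at its endpoint of $f(Q)$. We obtain a spanning forest of the network in which every tree has at least $m$ vertices. Each non-root user owns the edge to its parent, and the root of $Q$ owns $f(Q)$. An edge claimed twice goes to the smaller identifier. Every user owns at most one edge.

**Seats.** Let each user order its forest edges cyclically. This defines an Euler tour of each tree, which traverses each edge once in each direction. Make each directed edge a seat, hosted by the owner of the edge. Each tour is then a cycle of at least $2(m-1)\ge m$ seats. Consecutive hosts are within distance two, and every user hosts at most two seats.

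**Teams.** Give the seats independent uniform priorities. A seat *starts a team* if it has the least priority among the seats at cyclic distance less than $m$. Its team consists of itself and the next $m-1$ seats. These teams are disjoint.

Each user fixes a seat on an edge incident to it, and finds the seat of least priority within cyclic distance $8m$ of that one. With probability at least $7/8$, the minimizer lies within distance $7m$. In that case it starts a team, and this team is assigned to the user. Everything above is determined within distance $O(m)$.

If the graph is known, the users take $m$ consecutive seats on the tour of a canonical spanning tree. ∎

## Appendix B. Proof of Lemma III.2

Steps 1–5 concern one tournament. In these steps, rename the pool's options $1,\dots,A$ in the order of their labels. Put $d_j=\nu_1-\nu_j$ and $V=d_x$, and give an empty node gap 0. The seat that would perform each potential comparison is drawn in advance (Step 5). Steps 2–4 are conditional on this assignment and hold for every value of it.

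An unnormalized score is a sum of $2s$ independent terms, each with range of length one. For $a\le b$, every user's mean difference between $a$ and $b$ is at least $d_b-d_a$. Hoeffding's inequality therefore gives, for every sample size $s$ and every real $y$,
$$\mathbb P(Z_s(a,b)\le y)\le\exp\big(-(\sqrt s(d_b-d_a)-y)_+^2\big).\tag{4}$$
Also, $Z_s(b,a)$ has the law of $-Z_s(a,b)$. Since all users share the ranking, $Z_s(a,b)$ is stochastically nonincreasing in $a$.

Put $\phi(y)=\min\{1,y^{-3/2}\}$, with $\phi(0)=1$. Considering $y\le4\beta$ and $y>4\beta$ separately shows that
$$\exp\big(-\tfrac12(y/2-\beta)_+^2\big)\le C\beta^{3/2}\phi(y)\qquad(y\ge0,\ \beta\ge1).\tag{5}$$

**Step 1: the error function.** Let $w_{0,j}=(jA)^{-1/2}$ and $\lambda_0=1$. For $h\ge1$, let $w_{h,j}=\min\{1/j,2^h/A\}$ and $\lambda_h=2^{h/6}h^{-2}$. Define
$$u=u_P(s)=\sum_{h\ge0}\sum_{j=1}^Aw_{h,j}\,d_j\,\phi(\lambda_h\sqrt s\,d_j).$$
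Comparison with integrals gives $\sum_jw_{0,j}\le2$, and $\sum_jw_{h,j}\le1+h$ for $h\ge1$. Summing two geometric series gives $\sum_{R\ge0}2^Ry\,\phi(2^Ry)\le6$ for every $y\ge0$. Hence
$$\sum_{R\ge0}2^Ru_P(4^R)\le6\sum_{h\ge0}\lambda_h^{-1}\sum_jw_{h,j}\le C.\tag{6}$$

**Step 2: better options advance more often.** The probability that a leaf holds $j$ is
$$\frac1A\prod_{r=0}^R\mathbb P(Z_{4^r}(x,j)\le\beta_r),$$
which is nonincreasing in $j$.

Consider a node whose children have independent contents $X$ and $Y$. Let $p(j,b)$ be the probability that $j$ wins this node's duel against $b$. By symmetry $p(j,j)=1/2$, and we set $p(j,\varnothing)=1$. The node holds $j$ with probability
$$\mathbb P(X=j)\,\mathbb E\,p(j,Y)+\mathbb P(Y=j)\,\mathbb E\,p(j,X).$$
Since $p(j,b)$ is nonincreasing in $j$, monotonicity on any range of indices passes from the children to the parent. In particular, every node holds $j$ with probability at most $1/j$.

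**Step 3: accuracy.** We show that the output $x'$ satisfies
$$\mathbb Ed_{x'}\le V/32+Cu.\tag{7}$$
Let $\mathcal E$ be the event that some leaf holds option 1. By (4), a test rejects option 1 with probability at most $\sum_{\beta\ge2}\exp(-\beta^2)<0.02$. There are at least $8A$ leaves, so $\mathbb P(\mathcal E^c)\le\exp(-7)$.

Condition on the position of the leftmost leaf holding option 1. The leaves remain independent. Those to its left are conditioned not to hold 1, and those to its right are unaffected. For each of these leaves, the probability of holding $j$ is nonincreasing on $j\ge2$ and is at most $2/A$.

Let $W_h$ be the content of the distinguished leaf's ancestor at height $h$, so that $W_0=1$ and $W_H=W$. Let $Y_h$ be the content of that ancestor's other child. Step 2 and a union bound over $2^{h-1}$ leaves give, for $j\ge2$,
$$\mathbb P(Y_h=j)\le\min\{1/(j-1),\,2^h/A\}\le2w_{h,j}.$$
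We have $d_{W_h}\le(1+h^{-2})d_{W_{h-1}}+\xi_h$, where
$$\xi_h=d_{Y_h}\mathbf 1\{d_{Y_h}>(1+h^{-2})d_{W_{h-1}},\ Y_h\text{ wins the duel}\}.$$
If the inequality in the indicator holds, the two gaps differ by at least $d_{Y_h}/(2h^2)$. By (4), $Y_h$ then wins with probability at most $\exp(-(\lambda_h\sqrt s\,d_{Y_h})^2/4)$. Thus
$$\mathbb E\xi_h\le C\sum_jw_{h,j}d_j\phi(\lambda_h\sqrt s\,d_j).$$
Since $\prod_h(1+h^{-2})<\infty$, we conclude that $\mathbb E[d_W\mid\mathcal E]\le Cu$.

Now remove the conditioning. In every case,
$$d_{x'}\le d_W\mathbf 1_{\mathcal E}+2V\mathbf 1_{\mathcal E^c}+V\mathbf 1\{W\ne\varnothing,\ d_W<V,\ x'=x\}+d_W\mathbf 1\{d_W>2V,\ x'=W\}.$$
By (4), the third term has mean at most $V\exp(-4)$. For the fourth, use $\mathbb P(W=j)\le1/j=w_{H,j}$ and $\sqrt{s_H}\ge\lambda_H\sqrt s$. By (4) and (5), its mean is at most
$$\sum_jw_{H,j}d_j\exp\big(-(\sqrt{s_H}\,d_j/2-2)_+^2\big)\le Cu.$$
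Since $2\exp(-7)+\exp(-4)<1/32$, this proves (7).

**Step 4: the cost of a node.** Charge $d_a+d_b$ for each comparison of $a$ with $b$. We show that the expected charge at a node of height $h$ is at most
$$Cs\,2^{5h/6}(V+u).\tag{8}$$

Suppose a leaf draws $j$. Its test makes at most $4s/3$ comparisons, so the charge is at most $4sV$ if $d_j\le2V$. If $d_j>2V$, then $d_j-V\ge d_j/2$. By (4) and (5), stage $r+1$ is then reached with probability at most $C\beta_r^{3/2}(2^rd_j)^{-3/2}$. The expected number of comparisons is at most
$$1+\sum_{r<R}4^{r+1}\min\{1,\,C\beta_r^{3/2}(2^rd_j)^{-3/2}\}\le Cs\,\phi(\sqrt s\,d_j).$$
Here we used $d_j\le1$ and $\sum_{r<R}2^{r/2}(R-r+2)^{3/2}\le C2^{R/2}$. Each comparison is charged at most $2d_j$. Averaging over $j$ and using $1/A\le w_{0,j}$ proves (8) for $h=0$.

Next consider a node of height at most $h$ and an option $j$ with $d_j>2V$. The node holds $j$ with probability at most $1/j$. By the last stage of the leaf tests, this probability is also at most $(2^h/A)\exp(-(\sqrt s\,d_j/2-2)_+^2)$. The geometric mean of these two bounds is at most $C2^{h/2}w_{0,j}\phi(\sqrt s\,d_j)$, by (5). The expected gap of the node's content is therefore at most $2V+C2^{h/2}u$. A duel at height $h$ makes $s_h\le2\cdot2^{h/3}s$ comparisons, so (8) follows. The same estimate covers the final duel, which we count at the root.

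Note that (8) is a sum of bounds for individual scores, each of which holds for every assignment.

**Step 5: scheduling.** Give the root all $m$ seats. Split each node's block of seats into two halves for its children; a block of one seat is passed to both. A node at height $h$ then has $q_h=\max\{1,m2^{h-H}\}$ consecutive seats. Each seat serves $g_h=q_h2^{H-h}/m$ nodes at that height. Process the heights in increasing order, with disjoint blocks working in parallel.

For each duel or test on a block of $q$ seats, draw a uniform seat $y$ of the block to coordinate it.

- The $s_h$ comparisons of a duel are dealt cyclically over the block, starting at $y$. Including messages, this takes $O(q+s_h/q)$ steps.
- Stage $r$ of a test is dealt in the same way over the aligned sub-block of $\max\{1,q2^{r-R}\}$ seats containing $y$. It takes $O(q2^{r-R}+2^{r+R}/q)$ steps, so the whole test takes $O(q+s/q)$.

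A user hosting two seats alternates between them. With $s_0=s$, height $h$ takes
$$g_h\,O(q_h+s_h/q_h)=O(m2^{h-H}+s_h2^{H-h}/m)$$
steps. Since $2^Hs\le16m\tau$, the tournament takes $O(m+\tau)=O(\tau)$ steps.

Each potential comparison is assigned to a uniform seat of its block, and the bounds of Step 4 hold for every assignment. A seat's expected charge at a node is therefore at most $1/q_h$ times the bound (8). Its expected charge in the whole tournament is at most
$$\sum_h\frac{g_h}{q_h}\,Cs\,2^{5h/6}(V+u)\le C\tau(V+u)\sum_h2^{-h/6}\le C\tau(V+u).\tag{9}$$

**Step 6: the sweep.** Return to the original labels. Let $U_S(s)$ be the maximum of $u_P(s)$ over all pools obtained by deleting $K-1$ options from $S$. The best option of such a pool is one of $K$ possibilities, and so is its $j$th best. Hence each $d_j$ takes at most $K^2$ values as $P$ varies. Bounding each term of $u_P$ by its sum over these values, and summing as in (6), proves (2). The sweep consists of $K^2$ tournaments, so it takes at most $C\tau$ steps.

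Replacing the occupant $x$ of a slot of a set $J$ by a pool member $j$ changes the loss to $\rho(J)-d_x+d_j$. Taking $j$ to be the best member of the pool shows that $d_x\le\rho(J)$.

Let $\rho_l$ be the loss after slot $l$ is finished, with $\rho_0=\rho(I)$. Let $x_l$ be that slot's final occupant, and $\epsilon_l$ its gap in the slot's pool. Then $\rho_l\le\rho_{l-1}+\epsilon_l$. Applying (7) $K$ times gives
$$\mathbb E\epsilon_l\le32^{-K}\,\mathbb E\rho_{l-1}+CU_S(s).$$
So $\Sigma=\sum_l\mathbb E\epsilon_l$ satisfies $\Sigma\le K32^{-K}(\rho_0+\Sigma)+CU_S(s)$, and therefore
$$\Sigma\le2K32^{-K}\rho_0+CU_S(s).\tag{10}$$

Let $\omega_l$ be the largest $\nu_j$ among the options of $S$ outside the team's set after slot $l$ is finished. These options belong to that slot's pool, so $\omega_l\le\nu_{x_l}+\epsilon_l$. For $l\ge2$ we also have $\omega_l\le\omega_{l-1}+\epsilon_l$. Indeed, either the set is unchanged by slot $l$, or $x_l$ was previously outside it and so $\nu_{x_l}\le\omega_{l-1}$.

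It follows that $\omega_K\le\nu_{x_l}+\sum_{l'}\epsilon_{l'}$ for every $l$. Pair the optimal options missing from $I'$ with the suboptimal options in $I'$. This gives $\rho(I')\le K\sum_l\epsilon_l$. Since $2K^232^{-K}\le1/16$, inequality (10) gives the stated bound on $\mathbb E\rho(I')$.

Finally, by (7) and (10), the team's set $J$ at the start of each tournament has expected loss at most $C(\rho(I)+U_S(s))$. A step that plays $j$ in the slot loses at most $\rho(J)+d_j$. Each seat makes $O(\tau)$ such steps per tournament, so (9) gives the stated bound on its loss. ∎

## Appendix C. Proof of Theorem III.3

The regret of user $i$ is $\kappa_i$ times its expected total loss. Put $\Delta_j=\nu_K-\nu_j=\Delta^i_j/\kappa_i$ and $\Gamma=\sum_{j>K}1/\Delta_j$. We must bound the expected loss by
$$C\big(\sqrt N+\min\{\sqrt{NT/M},\ L\Gamma/M\}\big).\tag{11}$$
Note that $N\le(K+1)(N-K)\le C\Gamma$.

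Let $e_0$ be the first epoch with $n_e\ge N$; then $n_{e_0}\le4N$. Let $e_1$ be the first epoch $e\ge e_0$ with $2^e>M$. Write $I^k_e$ for the current set of user $k$ at the start of epoch $e$, and $s(e)$ for the value of $s$ in that epoch.

**Epochs before $e_0$.** If $e_0>1$, then $n_{e_0-1}<N$ implies $2^{e_0-1}\le\sqrt N+2N/M$. These epochs therefore cost at most $C\min\{T,\sqrt N+N/M\}$. This is within (11), because $\min\{T,N/M\}\le\sqrt{NT/M}$ and $N\le C\Gamma$.

**Epochs $e_0\le e<e_1$.** Suppose this range is nonempty. Here $n_e=4^e$ and $s(e)=4^{R_e}$, where $R_{e+1}=R_e+1$ and $2^e\le2\sqrt N\,2^{R_e}$. Put $v_e=\max_k\mathbb E\rho(I^k_e)$.

The teams and their assignment to users are independent of the past. A user without a team keeps its set. Lemmas III.1 and III.2 thus give
$$v_{e+1}\le\big(\tfrac18+\tfrac1{16}\big)v_e+CU_\Omega(4^{R_e}).$$
By (2), $\sum_e2^eU_\Omega(4^{R_e})\le C\sqrt N$. Also $2^{e_0}v_{e_0}\le2K\sqrt N$. Multiplying the recursion by $2^{e+1}$ and summing gives
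$$\sum_{e=e_0}^{e_1}2^ev_e\le C\sqrt N.\tag{12}$$
At each step a user either plays its own set or works for one of at most two seats. Its expected loss in epoch $e$ is therefore at most $C2^e(v_e+U_\Omega(4^{R_e}))$. These epochs cost at most $C\sqrt N$ in total.

**Epochs from $e_1$ on.** Let $e_2$ be the last epoch begun by time $T$, so that $2^{e_2}\le T$. We may assume that $e_2\ge e_1$, and we count epoch $e_2$ in full. In this range $m_e=m\in(M/2,M]$ is constant, $n_{e+1}=2n_e$, and $N\le n_e\le T^2$. For $e>e_1$ all users hold the same set $I_e$.

Let $S_e$ be the active set at the start of epoch $e$, and put $A_e=|S_e|-K+1$. Let $G_e$ be the event $S_e\supsetneq\{1,\dots,K\}$. These events decrease, and $G_{e_1}$ is certain. Define
$$z_e=\mathbf 1_{G_e}\sqrt{n_eA_e},\qquad v_e=\max_k\mathbb E[\mathbf 1_{G_e}\rho(I^k_e)],\qquad \mathcal Z=\sum_{e=e_1}^{e_2}\mathbb Ez_e.$$

*Cost of screening.* Write $s=s(e)$. For each $x\in I_{e+1}$, schedule the tests against $x$ on distinct leaves, as in Step 5 of Appendix B with $R'$ in place of $R$. This takes $O(2^e)$ steps per slot. Measure gaps $d_j$ in the pool of $x$.

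If $d_j\le2d_x$, the test of $j$ is charged at most $4sd_x$. Otherwise, by (4), stage $r+1$ is reached with probability at most $\exp(-(2^rd_j/2-\sqrt L)_+^2)$. Splitting the sum over stages at $2^rd_j=4\sqrt L$ bounds the expected number of comparisons by
$$C\min\{s/L,\ L/d_j^2\}\le C\sqrt s/d_j.$$
Each test thus has expected charge at most $Cs(d_x+s^{-1/2})$. As in (9), given $I_{e+1}$, a seat's expected loss during screening is at most $C2^e(\rho(I_{e+1})+s^{-1/2})$.

*Errors of screening.* Let $F$ be the event that, in some epoch $e\in[e_1,e_2]$ in which $G_e$ holds, an optimal option is deleted or an option $j>K$ remains active although
$$\Delta_j>\max\{2\rho(I_{e+1}),\ 8L/\sqrt{s(e)}\}.\tag{13}$$

If an optimal option is outside $I_{e+1}$, then $I_{e+1}$ contains a suboptimal $x$. By (4), the test against this $x$ rejects the optimal option with probability at most $(R'+1)\exp(-L)\le T\exp(-L)$.

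If (13) holds, then $j\notin I_{e+1}$ and $s(e)>L$. Every $x\in I_{e+1}$ has $\nu_x\ge\nu_K-\rho(I_{e+1})$, so $\nu_x-\nu_j\ge\Delta_j/2$. Moreover $2^{R'}\Delta_j/2\ge2\sqrt L$. By (4), each test fails to reject $j$ with probability at most $\exp(-L)$.

A union bound gives $\mathbb P(F)\le T(KT+KN)T^{-5}\le2KT^{-2}$.

*Reduction to $\mathcal Z$.* Outside $G_e$, either everyone plays the optimal set or $F$ has occurred. The total expected loss outside the events $G_e$ is thus at most $KT\,\mathbb P(F)\le C$.

On $G_e$ we have $s(e)>n_e/(4A_e)$. By (2), both $U_{S_e}(s(e))$ and $s(e)^{-1/2}$ are at most $Cz_e/n_e$. Lemma III.2 gives
$$n_{e+1}v_{e+1}\le n_ev_e/8+C\,\mathbb Ez_e.$$
Together with the cost of screening, it also bounds the expected loss on $G_e$ in epoch $e$ by $C(n_ev_e+\mathbb Ez_e)/m$.

For the initial term we have $n_{e_1}v_{e_1}\le C\sqrt{Nn_{e_1}}\le Cz_{e_1}$. The first inequality follows from (12) and $\sqrt{n_{e_1}}\le 2^{e_1}$ if $e_1>e_0$, and from $n_{e_0}\le4N$ if $e_1=e_0$. The second uses $N\le K(N-K+1)$. Summing the recursion yields a constant $C_1$ with
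$$\sum_{e=e_1}^{e_2}n_ev_e\le C_1\mathcal Z.\tag{14}$$
These epochs therefore cost at most $C+C\mathcal Z/M$.

*The gap-free bound.* We have $z_e\le\sqrt{Nm2^e}$, so $\mathcal Z\le C\sqrt{NMT}$. This proves the first bound in (11). Without screening, $G_e$ always holds and the same argument applies to every $T$.

*The gap-dependent bound.* Put $\theta=4C_1$ and $y_e=\sqrt{n_e/A_e}$, so that $y_{e+1}\ge\sqrt2\,y_e$. Suppose that $F$ does not occur, that $e_1\le e<e_2$, and that $G_{e+1}$ holds. There are three cases.

1. If $A_{e+1}\le A_e/8$, then $z_{e+1}\le z_e/2$.
2. If $n_{e+1}\rho(I_{e+1})\ge\theta z_{e+1}$, then $z_{e+1}\le n_{e+1}\rho(I_{e+1})/\theta$.
3. Otherwise $\rho(I_{e+1})<\theta/y_e$, and $S_{e+1}$ contains $A_{e+1}-1\ge A_e/16$ suboptimal options. None of them satisfies (13), so each has $\Delta_j\le(2\theta+16L)/y_e$. Hence
$$z_{e+1}\le\sqrt2\,A_ey_e\le23\sum_{j>K}y_e\mathbf 1\{y_e\le(2\theta+16L)/\Delta_j\}.$$

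Since $y_e$ grows geometrically, the third case contributes at most $CL\Gamma$ over all epochs. On $F$ we use the bound $\sum_ez_e\le CT^2$. Taking expectations and applying (14) gives
$$\mathcal Z\le z_{e_1}+\tfrac12\mathcal Z+\tfrac14\mathcal Z+CL\Gamma+C.$$
Thus $\mathcal Z\le4z_{e_1}+CL\Gamma$.

If $e_1>e_0$, then $n_{e_1}=2m^2$ and $z_{e_1}/M\le\sqrt{2N}$. If $e_1=e_0$, then $z_{e_1}\le2N\le C\Gamma$. In both cases $\mathcal Z/M\le C(\sqrt N+L\Gamma/M)$, which completes the proof of (11). ∎

## Appendix D. Proof of Theorem III.4

A single learner with $MT$ plays can simulate the whole group. By the proof of [20, Theorem 5.1], some Bernoulli instance with a unique best option forces total regret $\Omega(\min\{MT,\sqrt{NMT}\})$. Some user therefore has regret $\Omega(\min\{T,\sqrt{NT/M}\})$.

Next let a uniformly random hidden option pay 1, and let all others pay 0. Consider the user at one end of the path and a time $t$. The plays made at distance $d$ from this user at times $t'\le t-d$, over all $d\ge0$, number at most $t^2$. They depend on no rewards other than their own.

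Fix the algorithm's randomness and run it with all rewards equal to zero. With probability at least $1-t^2/N$, the hidden option occurs in none of these plays. In that case the true run agrees with the zero run on all of them, and the end user misses the hidden option at time $t$. For some hidden option, its regret is thus at least $\frac12\min\{T,\lfloor\sqrt{N/2}\rfloor\}$.

This proves the second statement. The larger of the two lower bounds gives the first. ∎

## Appendix E. Proof of Theorem III.5

In this appendix, constants may depend on the instance and on $M$.

**Upper bound.** Let $p^k_e$ be the probability that user $k$'s opinion in epoch $e$ is not $\{1,\dots,K\}$. Any other set costs that user at least $\Delta^k_{K+1}$ per step. Hence (3) gives $p^k_e\le Be/b_e$ for some constant $B$. The private copies run at deterministic times and use only their own rewards and randomness, so the opinions of different users are independent.

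Up to time $t$, user $i$'s private copy makes at most $b_{\lfloor\log_2t\rfloor}$ steps. The logarithm of this number is at most $(\log t)/M+O(\sqrt{\log t})$. By (3), these steps cost at most $(c_i/M)\log t+O((\log t)^{2/3})$.

The other steps of an epoch cost nothing if all opinions are correct. If some opinion is wrong, the poll costs at most $2MK$, and a fresh copy of $\pi$ costs $O(e)$ in expectation. The total expected cost of these two items is at most
$$\sum_e\frac{MBe}{b_e}\,\big(2MK+O(e)\big)<\infty.$$
A unanimous wrong opinion requires every user to be wrong. Its total expected cost is at most
$$\sum_eK2^e\prod_kp^k_e\le K\sum_e(Be)^M2^{-M\sqrt e}<\infty.$$
The finitely many initial epochs add a constant.

**Lower bound.** We use the argument of [2] in the form given in [21]. Let $n^k_j(t)$ count user $k$'s plays of option $j$ up to time $t$. Suppose an instance $\tilde\mu$ differs from $\mu$ only in option $j$, and that $j$ is among user $i$'s top $K$ under $\tilde\mu$ but not under $\mu$. Let $p$ and $\tilde p$ be the expectations of $n^i_j(t)/t$ under the two instances. The chain rule and the data-processing inequality give
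$$\sum_k\mathbb E[n^k_j(t)]\,\mathrm{kl}(\mu^k_j,\tilde\mu^k_j)\ge\mathrm{kl}(p,\tilde p)\ge(1-p)\log\frac1{1-\tilde p}-\log2 .$$
Consistency on both instances implies $p\to0$ and $1-\tilde p=o(t^{\alpha-1})$ for every $\alpha>0$. Therefore
$$\sum_k\mathbb E[n^k_j(t)]\,\mathrm{kl}(\mu^k_j,\tilde\mu^k_j)\ge(1-o(1))\log t.\tag{15}$$

For identical users and $j>K$, raise every user's mean for $j$ to $\mu_K+\epsilon$, with $\epsilon>0$ small. The new instance still has uniform preference. Apply (15), let $\epsilon\downarrow0$, and use
$$R^k(t)\ge\sum_{j>K}\Delta^k_j\,\mathbb E[n^k_j(t)].\tag{16}$$
This gives $\sum_kR^k(t)\ge(c_1-o(1))\log t$, and the claim follows. ∎

## Appendix F. Proof of Theorem IV.1

Label the options by user $i$'s ranking and fix $j>K$. Change only the mean $\mu^i_j$, raising it to $\mu^i_K+\epsilon$ with $\epsilon>0$ small. The new instance is admissible because the rankings are unrestricted. Only the term $k=i$ remains in (15). Letting $\epsilon\downarrow0$ gives
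$$\liminf_{t\to\infty}\frac{\mathbb E[n^i_j(t)]}{\log t}\ge\frac1{\mathrm{kl}(\mu^i_j,\mu^i_K)}.$$
Substituting this into (16) with $k=i$ proves the theorem. ∎
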